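\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{Higher-Order Spectral Coloring\\ for Anti-Geometric Graphs and Weak Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
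\maketitle

\begin{abstract}
We study the problem of coloring a graph obtained by planting a random $k$-coloring in an unknown host graph. For anti-geometric hosts, the random graphs on the sphere that fool the standard semidefinite relaxation, polynomial-time $3$-coloring was known at average degree above $n^{0.29}$, and David and Feige asked whether lower degrees can be reached. We show that average degree $C\log n$ is enough, for every fixed $k\ge3$. The algorithm uses the eigenvectors whose eigenvalues are close to a value known in advance, followed by a local improvement step. A refinement finds a proper $k$-coloring in polynomial time for every host of minimum degree $d\ge\exp(C\sqrt{\log n})$ and spectral gap at least $C(\log n/d)^{1/4}$, with no condition on the rest of the spectrum.
\end{abstract}

\section{Introduction}

Coloring a $k$-colorable graph with $k\ge3$ colors is NP-hard, and planted models are a standard way to find out which instances are tractable. One starts with a \emph{host} graph, gives each vertex a random color and deletes the monochromatic edges. The algorithm sees only the remaining graph and has to color it properly.

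When the host is an Erd\H{o}s--R\'enyi graph, the problem was solved by Blum and Spencer~\cite{BS} for average degree $n^{\delta}$, and by Alon and Kahale~\cite{AK} for large constant degree. The latter algorithm is spectral. Planting creates $k-1$ eigenvalues of the random walk matrix near $\rho=-1/(k-1)$. They are the smallest ones, and their eigenvectors reveal the colors. David and Feige~\cite{DF} extended this approach to all regular hosts whose nontrivial eigenvalues are small in absolute value, and Buhai, Hua, Steurer and V\'ari-Kakas~\cite{BHSV} to one-sided expanders. Partial colorings can also be found in time exponential in the number of significant eigenvalues~\cite{KLT,BHSV,Hsieh}. All these methods need a host with few significant eigenvalues. For instance, the bound of~\cite{BHSV} on the negative spectrum applies at $\rho$ when few eigenvalues exceed a threshold smaller than $\rho^2$.

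Geometry breaks this assumption. In an \emph{anti-geometric} graph the vertices are random points of a sphere, and two points are adjacent if their inner product is at most $\rho$. The positions then solve the semidefinite relaxation of $k$-coloring of~\cite{KMS}, although the chromatic number can be a power of $n$~\cite{FLS}. At degree $n^{\delta}$ with $0<\delta<1$, such a host has order $\log n$ eigenvalues near $\rho$ and order $\log^2 n$ eigenvalues near $\rho^2$, none of which carries information on the planted colors. The planted model on these hosts is due to David~\cite{David}. As reported in~\cite[Section~1.3]{DF}, it can be $3$-colored efficiently at average degree above $n^{0.29}$. David and Feige observe there that spectral algorithms ``appear to be helpless'' in this model, and they ask whether the degree can be lowered. They also ask to what extent the choice of the host matters at all~\cite[Section~2.6]{DF}.

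Our starting point is the higher-order spectral clustering of Avrachenkov, Bobu and Dreveton~\cite{ABD}. They showed, for dense geometric graphs with two communities, that the informative eigenvector should be selected by the predicted \emph{value} of its eigenvalue rather than by its rank, and that a local improvement then gives exact recovery. Their analysis requires this ideal eigenvalue to be isolated from the geometric ones; see~\cite{ASV} for a recent variant that uses several eigenvectors. In the coloring problem the ideal eigenvalue is $\rho$, whatever the host. However, it need not be isolated, and anti-geometric hosts place eigenvalues near $\rho$ by design.

We prove two main results. First, the planted model on anti-geometric hosts can be properly $k$-colored in polynomial time as soon as the average degree is at least $C\log n$ (Theorem~\ref{thm:anti}). This answers the first question of David and Feige. The algorithm returns a list that contains the planted coloring, and for this task the order $\log n$ cannot be improved. Second, the same conclusion holds for \emph{every} host with minimum degree $d\ge\exp(C\sqrt{\log n})$ and spectral gap at least $C(\log n/d)^{1/4}$ (Theorem~\ref{thm:general}). The host may be irregular, its second eigenvalue may tend to $1$, and it may have polynomially many eigenvalues near $\rho$. To our knowledge, this was not known even for regular hosts of degree $n^{\delta}$ with an arbitrary constant gap. In contrast, if the coloring is planted by an adversary, the problem is NP-hard at such degrees even on very good expanders~\cite[Theorem~1.2]{DF}.

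For the first result we search exhaustively in a spectral window around $\rho$, in the manner of subspace enumeration~\cite{ABS,KLT,BHSV}, and then apply a new local improvement step. The second result needs a further idea, which is to predict also the eigenvalues of \emph{products} of eigenvectors. The product of a color eigenvector with any vector of the window has its spectrum near $\{1,\rho,\rho^2\}$. We impose this as a convex constraint, and show by an entropy argument that it reduces the window to a subspace of dimension $\exp(O(\sqrt{\log n}))$.

The text is organized as follows. Section~\ref{sec:model} defines the model. Section~\ref{sec:spectrum} studies the spectrum near $\rho$. Section~\ref{sec:consistency} presents the algorithms and proves their consistency, and Section~\ref{sec:conclusion} lists the questions that remain. Three auxiliary lemmas are proved in the Appendix.

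\section{Model definition and notations}\label{sec:model}

\subsection{Notations}

The integer $k\ge3$ is fixed, $\rho=-1/(k-1)$, and the number of vertices $n$ is large. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $k$ and may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to $1$.

Given a probability measure $\pi$ on $V=[n]$ and functions $f,g$ from $V$ to a Euclidean space, we write $\E f=\sum_v\pi(v)f(v)$, $\ip fg=\E[f\cdot g]$ and $\|f\|^2=\ip ff$. The pointwise Euclidean norm is $|f|$. For matrix values, such as $f\otimes g=fg^{\mathsf T}$, it is the Frobenius norm. Operators on functions act coordinatewise, and $\|\cdot\|_{\rm op}$ is the operator norm. For functions, $f=g+O(\delta)$ means $\|f-g\|\le C\delta$. As usual, we treat eigenvectors, Gaussian samples and solutions of least-squares problems as exact; inverse polynomial precision is enough throughout.

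\subsection{Hosted coloring model}

Let $H$ be a graph on $V$, and let $\sigma:V\to[k]$ have independent uniform values, independent of $H$. The observed graph $G$ consists of the edges $uv$ of $H$ with $\sigma(u)\ne\sigma(v)$. Neither $H$ nor $\sigma$ is given to the algorithm.

We denote by $Q$ and $P$ the transition matrices of the simple random walks on $H$ and $G$, and by $\pi_H$ and $\pi$ the probability measures proportional to the degrees in $H$ and $G$. Norms and orthogonality refer to $\pi$ unless stated otherwise. The \emph{spectral gap} of $H$ is $1$ minus the second largest eigenvalue of $Q$.

Let $V_a=\sigma^{-1}(a)$, with indicator $\one_a$. The \emph{color space} is
\[
\cC=\Big\{\varphi\circ\sigma:\ \varphi\in\R^k,\ \sum_a\varphi(a)=0\Big\}.
\]
It is spanned by the functions $e_a=(k\one_a-1)/\sqrt{k-1}$, $a\in[k]$.

\begin{example}\label{ex:anti}
Let $m=m(n)\ge2$, and let $X_1,\dots,X_n$ be independent uniform points of the unit sphere of $\R^m$. The \emph{anti-geometric graph} joins $u$ and $v$ if $X_u\cdot X_v\le\rho$. We denote the edge probability by $p$. The standard bound $p\le e^{-m\rho^2/2}$ on spherical caps shows that $m=O(\log n)$ whenever $np\ge1$.
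\end{example}

\begin{example}\label{ex:rook}
Let $k=3$, and let $H$ be the bipartite double cover of the $q\times q$ rook's graph. It has $n=2q^2$ vertices, degree $d=2(q-1)$ and spectral gap at least $1/2$. The eigenvalue $\rho+1/d$ of $Q$ has multiplicity $d\sim\sqrt{2n}$, so an exhaustive search among the eigenvectors near $\rho$ is not polynomial.
\end{example}

The host may have $k$-colorings of its own, so we ask for recovery within a list. A list of subsets of $V$ is \emph{$b$-accurate} if for each $a\in[k]$ it contains a set $A$ with $\pi(A\triangle V_a)\le b$. By \emph{weak consistency} we mean the construction of such a list for small $b$. An algorithm is \emph{strongly consistent} if w.h.p.\ it returns a list of proper $k$-colorings of $G$ that contains $\sigma$. In particular, a strongly consistent algorithm solves the coloring problem.

\section{The analysis of the spectrum near the ideal eigenvalue}\label{sec:spectrum}

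\subsection{Eigenvectors and their products}

Put $Q_ag=kQ(\one_ag)$, so that $Q$ is the average of $Q_1,\dots,Q_k$. We call $\sigma$ \emph{$\epsilon$-typical} if for every $a\in[k]$
\begin{equation}\label{eq:typical}
\max_v|kQ\one_a(v)-1|\le\epsilon
\qquad\text{and}\qquad
\|Q_aQ-Q^2\|_{\rm op}\le\epsilon\ \text{ in }L^2(\pi_H).
\end{equation}
By Lemma~\ref{lem:typical} in the Appendix, this holds w.h.p.\ if $H$ has minimum degree at least $C\epsilon^{-2}\log n$. It is the only property of $\sigma$ that we use. Our standing assumption is
\begin{equation}\label{eq:A}
\text{$H$ has spectral gap at least $\gamma\in(0,1]$,}\quad
\text{$\sigma$ is $\epsilon$-typical,}\quad
\epsilon\le c_0\gamma^2, \tag{A}
\end{equation}
where $c_0=c_0(k)$ is a sufficiently small constant. We measure how far a function $g:V\to\R$ is from being a $\rho$-eigenvector by
\[
\tau(g)=\epsilon\|g\|+\|(P-\rho)g\|.
\]
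Finally, let
\[
L=(P-\rho)(P-\rho^2)(I-\E).
\]
The three factors of $L$ are self-adjoint, commute, and have norm at most $2$.

\begin{theorem}\label{thm:structure}
Assume~\eqref{eq:A}.
\begin{enumerate}
\item[(i)] We have $\pi(V_a)=1/k+O(\epsilon)$. Every $\xi\in\cC$ satisfies $\max|\xi|\le C\|\xi\|$ and $\|(P-\rho)\xi\|\le C\epsilon\|\xi\|$.
\item[(ii)] Let $g:V\to\R$, and let $g^\circ$ be its component orthogonal to $\cC$. For every $\xi\in\cC$ with $\|\xi\|\le2$,
\[
\|(Q-\rho)g^\circ\|+\|Q(\xi g^\circ)\|+\|(P-\rho^2)(\xi g^\circ)\|+\|L(\xi g)\|\ \le\ C\tau(g)/\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Thus a $\rho$-eigenvector of $P$ is approximately the sum of a color vector and of a $\rho$-eigenvector of the host. The two parts have the same eigenvalue, but they behave differently under multiplication by $\xi$. The first part is sent to the eigenvalues $1$ and $\rho$, and the second to the eigenvalue $\rho^2$.
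\end{remark}

\begin{proof}
By the first condition in~\eqref{eq:typical}, $\deg_G(v)=(1+O(\epsilon))(1-1/k)\deg_H(v)$ for all $v$. Hence $\pi=(1+O(\epsilon))\pi_H$, the two $L^2$ norms differ by a factor at most $2$, and the operators $Q,Q_a$ have norm $O(1)$. Since $\pi_H(V_a)$ is the $\pi_H$-mean of $Q\one_a$, we get $\pi(V_a)=1/k+O(\epsilon)$, which gives the bound on $\max|\xi|$. We also obtain
\begin{equation}\label{eq:P}
Pg(v)=\frac{1+O(\epsilon)}{k-1}\sum_{b\ne\sigma(v)}Q_bg(v).
\end{equation}

Let $h=Qf$ for some $f$, and let $\xi=\varphi\circ\sigma\in\cC$ with $\|\xi\|\le2$. The second condition in~\eqref{eq:typical} gives $Q_b(\xi h)=\varphi(b)Q_bh=\varphi(b)Qh+O(\epsilon\|f\|)$. Since $\sum_b\varphi(b)=0$, averaging over $b$ and using~\eqref{eq:P} yield, respectively,
\begin{equation}\label{eq:product}
Q(\xi h)=O(\epsilon\|f\|),\qquad P(\xi h)=\rho\,\xi\,Qh+O(\epsilon\|f\|).
\end{equation}
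The case $f=1$ completes the proof of (i).

We turn to (ii), and suppose first that $g=g^\circ$. Write $\tau=\tau(g)$ and put
\[
h=Qg/\rho,\qquad s_a=Q_ag-Qg=Q\big((k\one_a-1)g\big).
\]
Then $\sum_as_a=0$ and $\frac1{k-1}\sum_{b\ne a}Q_bg=\rho(h+s_a)$. By~\eqref{eq:P} and the definition of $\tau$,
\begin{equation}\label{eq:decomp}
g=h+\sum_a\one_as_a+O(\tau).
\end{equation}
We apply $Q_a$ to this identity. Both $h$ and $s_a$ are images under $Q$ of functions of norm $O(\|g\|)$, so by~\eqref{eq:typical}
\[
\rho h+s_a=Q_ag=Q_a(h+s_a)+O(\tau)=Qh+Qs_a+O(\tau).
\]
Averaging over $a$ gives $Qh=\rho h+O(\tau)$, and therefore $(I-Q)s_a=O(\tau)$. By the spectral gap, $s_a$ is within $O(\tau/\gamma)$ of its $\pi_H$-mean. These means sum to zero, so~\eqref{eq:decomp} becomes $g=h+\xi_0+O(\tau/\gamma)$ for some $\xi_0\in\cC$.

By~\eqref{eq:product}, we have $Q(\xi h)=O(\tau)$ and $(P-\rho^2)(\xi h)=O(\tau)$. Taking the $\pi$-mean of the last relation gives $\ip\xi h=O(\tau)$ for all unit $\xi\in\cC$. As $g\perp\cC$, it follows that $\xi_0=O(\tau/\gamma)$. So $g=h+O(\tau/\gamma)$, and the first three bounds follow from the corresponding bounds for $h$.

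For general $g$, part (i) gives $\tau(g^\circ)\le C\tau(g)$, so these three bounds still hold. The third one implies $L(\xi g^\circ)=O(\tau(g)/\gamma)$. Finally, $\xi(g-g^\circ)$ is a constant plus an element of $\cC$ of norm $O(\|g\|)$. By (i), its image under $L$ is $O(\epsilon\|g\|)$.
\end{proof}

\subsection{The spectrum of anti-geometric hosts}

The next proposition shows that an anti-geometric host has only logarithmically many eigenvalues near $\rho$. Estimates of this kind are known, see~\cite{LMSY,FZ}. We include a proof of the form that we need.

\begin{proposition}\label{prop:anti}
There are constants $\gamma,C>0$ such that, if $np\ge C\log n$, then w.h.p.\ the anti-geometric graph has minimum degree at least $np/2$ and spectral gap at least $\gamma$, and $Q$ has at most $C\log n$ eigenvalues in $[-1,\rho/2]$.
\end{proposition}

\begin{proof}
Let $T$ be the integral operator on the sphere with kernel $T(x,y)=\one(x\cdot y\le\rho)/p$. By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials~\cite[Chapter~2]{AH}, it acts on the spherical harmonics of degree $j$ as multiplication by
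\[
\mu_j=\E\big(t+\mathrm i\,w\sqrt{1-t^2}\big)^j .
\]
Here $t$ has density proportional to $(1-t^2)^{(m-3)/2}$ on $[-1,\rho]$, and $w$ is the first coordinate of an independent uniform unit vector of $\R^{m-1}$. The complex number in brackets has modulus at most $1$, and tends to $\rho$ in probability as $m\to\infty$. Thus, for each fixed $J$,
\[
\lim_{m\to\infty}\mu_J=\rho^J,\qquad \limsup_{m\to\infty}\ \sup_{j\ge J}|\mu_j|\le|\rho|^J .
\]
For fixed $m$ we have $\mu_j<1$ for $j\ge1$, and $\mu_j\to0$ because $T$ is compact. Together with $|\rho|^3\le|\rho|/4$, this has three consequences.
\begin{itemize}
\item There is $\gamma\in(0,1/4)$ with $\mu_j\le1-2\gamma$ for all $m$ and all $j\ge1$.
\item There is $m_0$ such that $\mu_j\ge\rho/3$ for all $m\ge m_0$ and $j\ne1$.
\item For each $\theta>0$ there is $J$ with $|\mu_j|\le\theta$ for all $m$ and all $j>J$.
\end{itemize}

Fix a small constant $\theta$ and the corresponding $J$. Let $\phi_1,\dots,\phi_R$ be an orthonormal basis of the harmonics of degree at most $J$, made of eigenfunctions of $T$, and let $\Lambda$ be the diagonal matrix of their eigenvalues. Then $R=O(\log^Jn)$, and $\sum_i\phi_i(x)^2=R$ for all $x$ by rotation invariance. Write $T=T_0+T_1$, where $T_0(x,y)=\sum_i\Lambda_{ii}\phi_i(x)\phi_i(y)$. Then $|T_0(x,y)|\le R$ and $\|T_1\|_{\rm op}\le\theta$.

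Let $\Phi$ be the $n\times R$ matrix with entries $\phi_i(X_v)/\sqrt n$. The expected squared Frobenius norm of $\Phi^{\mathsf T}\Phi-I$ is at most $R^2/n$. So w.h.p.\ $\Phi$ is within $o(1)$ of a matrix $W$ with orthonormal columns. By Lemma~\ref{lem:kernel} in the Appendix, the adjacency matrix $A_H$ satisfies w.h.p.
\[
\|A_H/(np)-\Phi\Lambda\Phi^{\mathsf T}\|_{\rm op}\le4\theta+R/n .
\]
By the Chernoff bound, w.h.p.\ all degrees lie in $(1\pm\theta)np$. Therefore the symmetric normalized adjacency matrix, which is similar to $Q$, is within $O(\theta)$ of $W\Lambda W^{\mathsf T}$.

We conclude by Weyl's inequality, with $\theta$ small enough. The gap is at least $\gamma$. The number of eigenvalues in $[-1,\rho/2]$ is at most $m=O(\log n)$ if $m\ge m_0$, and at most $R=O(1)$ if $m<m_0$.
\end{proof}

\subsection{Isolation of a small subspace for a general host}

For a general host the number of eigenvalues near $\rho$ can be a power of $n$, as in Example~\ref{ex:rook}. We now show that a family of $\rho$-eigenvectors whose products are annihilated by $L$ always has small effective dimension. This statement does not involve the planting.

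\begin{proposition}\label{prop:dimension}
Let $P$ be any Markov chain on $n$ states that is reversible with respect to $\pi$, and let $0<\lambda<1$. Let $z$ be a function on the states with values in the unit sphere of a Euclidean space, such that
\[
\|(P-\rho)z\|\le\lambda^3,\qquad \|L(z\otimes z)\|\le\lambda^3 .
\]
Put $\Sigma=\E[z\otimes z]$, $y=(\lambda+\Sigma)^{-1/2}z$ and $D=\E|y|^2=\Tr\,\Sigma(\lambda+\Sigma)^{-1}$. Then
\[
D\le\exp\big(C\sqrt{\log n}\big)\qquad\text{and}\qquad \E|y|^4\le CD^2 .
\]
\end{proposition}

\begin{proof}
The plan is to show that, if $D$ is large, the length of a short random walk can be read from its two endpoints. This is incompatible with the bound $\log n$ on the entropy of the walk.

As $\Tr\Sigma=1$, we have $1/2\le D\le1/\lambda$. Put $u=y/\sqrt D$ and $B=\Sigma(\lambda+\Sigma)^{-1}$. The eigenvalues of $B$ lie in $[0,1]$ and sum to $D$, so $|B|^2\le D$. The function $u$ is the image of $z$ under a matrix of norm at most $(2/\lambda)^{1/2}$. Hence, with $U=u\otimes u-\E[u\otimes u]$,
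\[
|u|^2\le2/\lambda,\qquad \E[u\otimes u]=B/D,\qquad \|(P-\rho)u\|\le2\lambda^{5/2},\qquad \|LU\|\le2\lambda^2 .
\]
Let $v_0,v_1,\dots$ be the stationary chain, $u_t=u(v_t)$ and $m_4=\E|u|^4$. Note that $\|U\|^2\le m_4\le4/\lambda^2$.

(i) Let $t$ be odd. For all $s\in[-1,1]$,
\[
s^t\le\rho^{2t}+\frac t{|\rho|}\,|(s-\rho)(s-\rho^2)| .
\]
Indeed, $s^t\le\rho^{2t}$ if $s\le\rho^2$. If $s>\rho^2$, then $s^t-\rho^{2t}\le t(s-\rho^2)$ and $s-\rho\ge|\rho|$, because $\rho<0$. By the spectral theorem and the Cauchy--Schwarz inequality,
\[
\E(u_0\cdot u_t)^2=\frac{|B|^2}{D^2}+\ip U{P^tU}
\le\frac1D+\rho^{2t}\|U\|^2+\frac t{|\rho|}\|U\|\,\|LU\|
\le\frac1D+\rho^{2t}m_4+Ct\lambda .
\]
Since $\|(P^t-\rho^t)u\|\le t\|(P-\rho)u\|$, we also have
\[
\E\big[|u_0|^2\,(u_0\cdot u_t)\big]=\ip{|u|^2u}{P^tu}=\rho^tm_4+O(t\lambda).
\]
When we expand the square below, the terms in $m_4$ cancel. Using $\lambda\le1/D$, we get
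\begin{equation}\label{eq:variance}
\E\big(u_0\cdot u_t-\rho^t|u_0|^2\big)^2\le Ct/D\qquad(t\text{ odd}).
\end{equation}

(ii) Next we bound $q=|u|^2-1$, which has mean zero. By reversibility, \eqref{eq:variance} with $t=1$ also holds with $|u_1|^2$ in place of $|u_0|^2$. Subtracting, we find
\[
\ip q{(I-P)q}=\tfrac12\,\E\big(|u_0|^2-|u_1|^2\big)^2\le C/D .
\]
On the other hand, $(\lambda+\Sigma)^{-1}=(I-B)/\lambda$ and $|z|=1$, so $|u|^2=(1-B\cdot(z\otimes z))/(\lambda D)$. As $L$ annihilates constants, $\|Lq\|\le|B|\lambda^3/(\lambda D)\le D^{-1/2}$. The polynomial $1-s+(s-\rho)^2(s-\rho^2)^2$ is at least $c$ on $[-1,1]$. Therefore $\|q\|^2\le C/D$.

In particular $m_4=1+\|q\|^2\le C$, which is the second claim. Moreover, \eqref{eq:variance} becomes
\begin{equation}\label{eq:clock}
\E(u_0\cdot u_t-\rho^t)^2\le Ct/D\qquad(t\text{ odd}).
\end{equation}

(iii) Let $\nu_t$ be the law of $(v_0,v_t)$. For odd $t$, let $S$ be the set of pairs $(v,v')$ such that $|u(v)\cdot u(v')-\rho^t|\le|\rho|^t/4$. We have $|\rho^t-\rho^{t+2}|\ge\frac34|\rho|^t$. So~\eqref{eq:clock}, applied to $t$ and $t+2$, and Chebyshev's inequality give
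\[
\nu_t(S)\ge1-\delta,\qquad\nu_{t+2}(S)\le\delta,\qquad\text{where }\ \delta=Ct\rho^{-2t}/D .
\]
If $\delta\le1/2$, the data processing inequality and Lemma~\ref{lem:entropy} in the Appendix yield
\[
\tfrac12\log(1/\delta)-\log2\ \le\ \KL(\nu_t\,\|\,\nu_{t+2})\ \le\ \frac{\log n}{t+1}.
\]
In all cases, then, $1/\delta\le4n^{2/(t+1)}$, that is, $D\le Ct\rho^{-2t}n^{2/(t+1)}$. It remains to take for $t$ an odd integer nearest to $\sqrt{\log n}$.
\end{proof}

We apply this bound to the solution of a convex program. A positive semidefinite $n\times n$ matrix $Z$ with unit diagonal is the Gram matrix of unit vectors $z(v)$, $v\in V$. We also regard it as the self-adjoint operator $Zf(u)=\sum_vZ(u,v)f(v)\pi(v)$ on $L^2(\pi)$, which has trace $1$. Eigenvalues, traces and determinants refer to this operator. Let $\cK$ be the set of those $Z$ for which
\begin{align}
\|(P-\rho)z\|^2&\le\epsilon^{3/2},\label{eq:K1}\\
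\|L(z\otimes z')\|^2&\le\epsilon+\epsilon^{-1}\|(P-\rho)z'\|^2
\quad\text{for all $z':V\to\R^n$ with $|z'|\equiv1$.}\label{eq:K2}
\end{align}
The Gram matrix of $z\otimes z'$ is the entrywise product of those of $z$ and $z'$. Hence each constraint is linear in $Z$, and $\cK$ is convex. We select a point of $\cK$ by maximizing a log-determinant, as in the theory of optimal design~\cite{KW}.

\begin{proposition}\label{prop:subspace}
Assume~\eqref{eq:A} and $\epsilon\ge1/n$, and put $\lambda=\epsilon^{1/16}$. One can find in polynomial time a matrix $Z\in\cK$ that maximizes $\log\det(I+Z/\lambda)$ over $\cK$ up to an additive error $\lambda^2/4$. Let $\cE$ be the span of its eigenvectors with eigenvalue at least $\lambda$, and let $\Pi$ be the orthogonal projection onto $\cE$. Then, with $N=\exp(C\sqrt{\log n})$ and $\beta=\sqrt{\lambda N}$:
\begin{enumerate}
\item[(a)] $\dim\cE\le N$;
\item[(b)] $\|f^2\|\le N$ and $\tau(f)\le\gamma\beta$ for every $f\in\cE$ with $\|f\|=1$;
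\item[(c)] $\|\xi-\Pi\xi\|\le\beta\|\xi\|$ for every $\xi\in\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $x=(e_1,\dots,e_k)/\sqrt k$ satisfies $|x|\equiv1$. Let $Z_*$ be its Gram matrix. We apply Theorem~\ref{thm:structure} to the coordinates of $x$ and $z'$ and sum the squares. This gives
\[
\|(P-\rho)x\|^2\le C\epsilon^2,\qquad
\|L(x\otimes z')\|^2\le C\gamma^{-2}\big(\epsilon^2+\|(P-\rho)z'\|^2\big).
\]
Since $\epsilon\le c_0\gamma^2$, the matrix $Z_*$ satisfies \eqref{eq:K1} and~\eqref{eq:K2} even with their right-hand sides halved.

Because of this slack, $\cK$ contains a ball of inverse polynomial radius in the space of symmetric matrices with unit diagonal. Its center is $(1-s)Z_*$ plus $s$ times the $n\times n$ identity matrix, for an inverse polynomial $s$. For given $Z$, finding the most violated constraint in~\eqref{eq:K2} is a semidefinite program in the Gram matrix of $z'$. The objective is concave, so the ellipsoid method~\cite{GLS} finds $Z$ in polynomial time.

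Taking $z'=z$ in~\eqref{eq:K2} gives $\|L(z\otimes z)\|^2\le2\sqrt\epsilon\le\lambda^6$. Hence Proposition~\ref{prop:dimension} applies to $z$, and we use its notations. Let $b_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $s_i>0$. The functions $(b_i\cdot z)/\sqrt{s_i}$ are orthonormal eigenvectors of $Z$ with the same eigenvalues, and they span its range. Thus $\dim\cE\le\sum_i2s_i/(\lambda+s_i)=2D$, which gives (a).

For a unit $f\in\cE$, the Cauchy--Schwarz inequality gives, pointwise,
\[
f^2\le\sum_{i:\,s_i\ge\lambda}(b_i\cdot z)^2/s_i\le2|y|^2 .
\]
So $\|f^2\|\le CD$. Moreover, $f=b\cdot z$ for a vector $b$ with $|b|\le\lambda^{-1/2}$. Using~\eqref{eq:K1} and $\sqrt\epsilon\le\gamma$, we get $\tau(f)\le\epsilon+\epsilon^{3/4}\lambda^{-1/2}\le2\gamma\lambda^{7/2}$. This proves (b).

For (c), let $\Psi(s)$ be the objective at $Z+s(Z_*-Z)$, for $0\le s\le1$. Since $\Tr(Z_*-Z)^2\le2$, we have $\Psi''\ge-2/\lambda^2$. Therefore
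\[
\lambda^2/4\ \ge\ \Psi(s)-\Psi(0)\ \ge\ s\Psi'(0)-s^2/\lambda^2 .
\]
At $s=\lambda^2/2$ this reads $\Psi'(0)\le1$, that is, $\Tr(\lambda+Z)^{-1}Z_*\le D+1$. Finally $I-\Pi\preceq2\lambda(\lambda+Z)^{-1}$, so
\[
\frac1k\sum_a\|e_a-\Pi e_a\|^2=\Tr(I-\Pi)Z_*\le2\lambda(D+1).
\]
Each $\xi\in\cC$ is a combination of the $e_a$ with coefficients $O(\|\xi\|)$, and (c) follows.
\end{proof}

\section{Consistency of higher-order spectral coloring}\label{sec:consistency}

We first obtain approximations of the color classes from the signs of vectors near the ideal eigenvalue. We then correct all the remaining errors.

\subsection{Weak consistency}

\begin{algo}[Search in the spectral window]\label{alg:window}
\emph{Input:} $G$ and $\epsilon$.
\begin{enumerate}
\item Let $\cE$ be the span of the eigenvectors of $P$ with eigenvalue in $[\rho-\sqrt\epsilon,\rho+\sqrt\epsilon]$.
\item For each $\psi$ in a $\sqrt\epsilon$-net of the ball of radius $2$ in $\cE$, output the set $\{\psi>0\}$.
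\end{enumerate}
\end{algo}

\begin{algo}[Reduction and random splitting]\label{alg:split}
\emph{Input:} $G$ and $\epsilon$.
\begin{enumerate}
\item Compute the subspace $\cE$ and the projection $\Pi$ of Proposition~\ref{prop:subspace}.
\item Repeat $n$ times: draw a standard Gaussian element $F$ of $\cE$, and diagonalize the self-adjoint operator $M:f\mapsto\Pi(Ff)$ on $\cE$. For each vector $\psi$ of the eigenbasis, output $\{\psi>0\}$ and $\{\psi<0\}$.
\end{enumerate}
\end{algo}

\begin{remark}
Step 2 of Algorithm~\ref{alg:split} is a random contraction of the third moment tensor of $\cE$, a device that comes from Jennrich's method of tensor decomposition (see~\cite{LRA}). Here it replaces the isolation conditions of~\cite{ABD}. An eigenvalue of $M$ that carries the colors is essentially a continuous random variable independent of the host's eigenvalues, so it is isolated with constant probability.
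\end{remark}

\begin{theorem}\label{thm:weak}
Assume~\eqref{eq:A}.
\begin{enumerate}
\item[(i)] If $Q$ has $R$ eigenvalues in $[-1,\rho/2]$, then Algorithm~\ref{alg:window} runs in time $n^{O(1)}(C/\epsilon)^{R+k}$ and its list is $C\epsilon$-accurate.
\item[(ii)] There is a constant $C_1$ such that, if $1/n\le\epsilon\le\exp(-C_1\sqrt{\log n})$, then Algorithm~\ref{alg:split} runs in polynomial time and its list is $\epsilon^{1/32}$-accurate with probability at least $1-ke^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal W$ be the span of the $R$ eigenvectors of $Q$ in question. A unit $g\in\cE$ has $\tau(g)\le2\sqrt\epsilon$, so $\|(Q-\rho)g^\circ\|\le C\sqrt\epsilon/\gamma$ by Theorem~\ref{thm:structure}. All other eigenvalues of $Q$ are at distance at least $|\rho|/2$ from $\rho$. Hence $g$ is within $C\sqrt\epsilon/\gamma<1$ of $\cC+\mathcal W$. The projection from $\cE$ to $\cC+\mathcal W$ is thus injective, and $\dim\cE\le R+k-1$. A cubic grid gives a net of size at most $(C/\epsilon)^{R+k}$.

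The distance from $e_a$ to $\cE$ is at most $\|(P-\rho)e_a\|/\sqrt\epsilon\le C\sqrt\epsilon$. So some $\psi$ in the net has $\|\psi-e_a\|\le C\sqrt\epsilon$. Since $e_a\ge c$ on $V_a$ and $e_a\le-c$ elsewhere, Chebyshev's inequality gives $\pi(\{\psi>0\}\triangle V_a)\le C\epsilon$.

(ii) We use the notations of Proposition~\ref{prop:subspace}. For $C_1$ large, $N^5\beta^2=N^6\lambda\le\lambda^{3/4}=o(1)$. Fix $a\in[k]$. It suffices to show that one repetition produces a set within $CN^5\beta^2\le\sqrt\lambda$ of $V_a$ with probability at least $c$.

We have the orthogonal decomposition $\cE=\Pi\cC\oplus\cY$, where $\cY=\{f\in\cE:f\perp\cC\}$. We claim that
\begin{equation}\label{eq:mixed}
|\E[f_1f_2f_3]|\le CN\beta\qquad\text{for all unit }f_1\in\Pi\cC,\ f_2\in\cY,\ f_3\in\cE .
\end{equation}
Write $f_1=\Pi\xi$ with $\xi\in\cC$ and $\|\xi\|\le2$. By (b) and (c), replacing $f_1$ with $\xi$ changes the mean by at most $2\beta\|f_2f_3\|\le2N\beta$. Furthermore,
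\[
(\rho^2-\rho)\,\E[\xi f_2f_3]=\ip{\xi f_2}{(P-\rho)f_3}-\ip{(P-\rho^2)(\xi f_2)}{f_3}.
\]
Both terms are $O(\beta)$, by (b) and by Theorem~\ref{thm:structure} applied to $f_2=f_2^\circ$. This proves~\eqref{eq:mixed}.

Next we describe the block $\Pi\cC$. For functions of the color, let $\E_0$ be the mean that gives weight $1/k$ to each class, and equip $\cC$ with the inner product $\E_0[\xi\xi']$. By Theorem~\ref{thm:structure}(i) and (c), the map $\Pi:\cC\to\Pi\cC$ changes inner products of unit vectors by $O(\beta)$. Its polar decomposition gives an isometry $\iota:\cC\to\Pi\cC$ with $\iota\xi=\xi+O(\beta\|\xi\|)$. Replacing one factor at a time and using (b), we obtain for unit $\xi_1,\xi_2,\xi_3\in\cC$
\begin{equation}\label{eq:pure}
\E[\iota\xi_1\,\iota\xi_2\,\iota\xi_3]=\E_0[\xi_1\xi_2\xi_3]+O(N\beta).
\end{equation}
For a unit $\theta\in\cC$, let $M_\theta$ be the self-adjoint operator on $\cC$ with quadratic form $\xi\mapsto\E_0[\theta\xi^2]$. A direct computation gives
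\[
\sqrt{k-1}\;\E_0[e_a\xi^2]=(k-1)\,\E_0[e_a\xi]^2-\E_0[\xi^2].
\]
So $M_{e_a}$ has eigenvalue $(k-2)/\sqrt{k-1}>1/2$ on $e_a$, and eigenvalue $-1/\sqrt{k-1}$ on its orthogonal complement. By continuity, there is a neighborhood $\Theta$ of $e_a$ in the unit sphere of $\cC$, depending only on $k$, with the following property. For $\theta\in\Theta$, the operator $M_\theta$ has one simple eigenvalue $\mu_\theta\ge1/2$ and its other eigenvalues are negative, and a unit eigenvector $\xi_\theta$ of $\mu_\theta$ is at least $c$ on $V_a$ and at most $-c$ elsewhere.

Now write $F=r\,\iota\theta+F'$. Here $\theta$ is uniform on the unit sphere of $\cC$, $r$ has the $\chi$ distribution with $k-1$ degrees of freedom, $F'$ is standard Gaussian in $\cY$, and the three are independent. Let $M'$ be the operator on $\cY$ with quadratic form $f\mapsto\E[F'f^2]$, and put $M_0=(r\,\iota M_\theta\iota^{-1})\oplus M'$. By~\eqref{eq:mixed} and~\eqref{eq:pure},
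\[
\|M-M_0\|_{\rm op}\le CN\beta\|F\| .
\]
Consider the event that $\theta\in\Theta$, $\|F'\|^2\le2N$, $r\in[1,2]$, and $r\mu_\theta$ is at distance at least $1/(8N)$ from the spectrum of $M'$. The first two conditions hold with probability at least $c$. Given $\theta$ and $F'$, the last condition excludes values of $r$ of total length at most $1/2$, because $M'$ has at most $N$ eigenvalues. The density of $r$ is at least $c$ on $[1,2]$, so the event has probability at least $c$.

On this event, $\iota\xi_\theta$ is an eigenvector of $M_0$ whose eigenvalue is separated from all others by $1/(8N)$, while $\|M-M_0\|_{\rm op}\le CN^{3/2}\beta=o(1/N)$. By Weyl's inequality, exactly one eigenvalue of $M$ lies within $1/(16N)$ of $r\mu_\theta$. Let $\psi$ be its unit eigenvector. The component of $\iota\xi_\theta$ orthogonal to $\psi$ has norm at most
\[
16N\,\|(M-r\mu_\theta)\iota\xi_\theta\|\le CN^{5/2}\beta .
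\]
Thus $\|\psi-\xi_\theta\|\le CN^{5/2}\beta$ for a suitable sign of $\psi$. By Chebyshev's inequality, $\pi(\{\psi>0\}\triangle V_a)\le CN^5\beta^2$, as required.
\end{proof}

\subsection{Strong consistency with local improvement}

In~\cite{ABD}, as in~\cite{AK,DF}, errors are corrected by a vote among the neighbors. This is not adequate when the gap is small, because the errors may fill a region that keeps most of its edges inside. Instead, we enforce the eigenvalue equation at all vertices simultaneously. Put
\[
\Delta(y)=(P-\rho)y+\rho .
\]
The function $\Delta(\one_a)$ vanishes on $V_a$ and equals $P\one_a-1/(k-1)$ elsewhere. So~\eqref{eq:typical} gives $|\Delta(\one_a)|\le2\epsilon$ at every vertex.

\begin{algo}[Local improvement]\label{alg:improve}
\emph{Input:} $G$, $\epsilon$ and a list of subsets of $V$.
\begin{enumerate}
\item For each set $A$ of the list, repeat $\lceil2\log_2n\rceil$ times:
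\begin{enumerate}
\item let $\zeta$ be the function $\Delta(\one_A)$ with its values clipped to $[-2\epsilon,2\epsilon]$;
\item find $y\in[0,1]^V$ that minimizes $\|\Delta(y)-\zeta\|^2+\epsilon\|y-\one_A\|^2$;
\item replace $A$ with $\{y>1/2\}$.
\end{enumerate}
\item Output all $k$-tuples of the resulting sets that partition $V$ into independent sets of $G$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:improve}
There is a constant $b_0\in(0,1)$ such that, under~\eqref{eq:A}, the output of Algorithm~\ref{alg:improve} on any $b_0$-accurate list contains $(V_1,\dots,V_k)$.
\end{proposition}

\begin{proof}
Let $b=\pi(A\triangle V_a)\le b_0$. We show that one round at least halves $b$. This is enough, since every vertex has $\pi(v)\ge n^{-2}$.

As $\Delta(\one_a)$ takes values in $[-2\epsilon,2\epsilon]$, we have pointwise
\[
|\zeta-\Delta(\one_a)|\le\min\big\{4\epsilon,\ |(P-\rho)(\one_A-\one_a)|\big\}.
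\]
The second function in the minimum has mean at most $2b$, so $\|\zeta-\Delta(\one_a)\|^2\le8\epsilon b$. The objective at $\one_a$, and hence at $y$, is therefore at most $9\epsilon b$. For $g=y-\one_a$ this gives
\[
\|g\|\le4\sqrt b,\qquad\|(P-\rho)g\|\le6\sqrt{\epsilon b},\qquad\tau(g)\le10\sqrt{\epsilon b}.
\]
By Theorem~\ref{thm:structure}(i), $|g-g^\circ|\le C\sqrt b$ at every vertex.

We now use the constraint $y\in[0,1]^V$. It forces $g\le0$ on $V_a$ and $g\ge0$ elsewhere, so $|g|\le-\sqrt{k-1}\,e_ag$. Since $Q$ is a stochastic matrix, we obtain at every vertex
\begin{align*}
Q|g|&\le-\sqrt{k-1}\;Q(e_ag)\le C\sqrt b+C\,|Q(e_ag^\circ)|,\\
|\rho|\,|g^\circ|&\le|Qg^\circ|+|(Q-\rho)g^\circ|\le Q|g|+C\sqrt b+|(Q-\rho)g^\circ| .
\end{align*}
By Theorem~\ref{thm:structure}(ii), it follows that $|g|\le C\sqrt b+w$ pointwise, for a function $w\ge0$ with $\|w\|\le C\sqrt{\epsilon b}/\gamma$. Choose $b_0$ so that $C\sqrt{b_0}\le1/4$. A vertex misclassified by $\{y>1/2\}$ has $|g|\ge1/2$, and so $w\ge1/4$. The new error is thus at most $16\|w\|^2\le C\epsilon b/\gamma^2\le Cc_0b\le b/2$.
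\end{proof}

We can now state the main results.

\begin{theorem}\label{thm:anti}
For every $k\ge3$ there are constants $C,\epsilon>0$ such that the following holds. Let $H$ be the anti-geometric graph of Example~\ref{ex:anti}, in any dimension for which $np\ge C\log n$. Then Algorithm~\ref{alg:window} followed by Algorithm~\ref{alg:improve} is strongly consistent and w.h.p.\ runs in polynomial time. In particular, it finds a proper $k$-coloring of $G$ w.h.p.
\end{theorem}

\begin{proof}
Take $\gamma$ from Proposition~\ref{prop:anti}. Choose a constant $\epsilon\le c_0\gamma^2$ so small that the accuracy in Theorem~\ref{thm:weak}(i) is at most $b_0$. For $C$ large, Proposition~\ref{prop:anti} and Lemma~\ref{lem:typical} show that w.h.p.~\eqref{eq:A} holds and $R=O(\log n)$. Then Algorithm~\ref{alg:window} returns a $b_0$-accurate list in polynomial time, and Proposition~\ref{prop:improve} applies.
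\end{proof}

\begin{remark}
The order $\log n$ is necessary for strong consistency in polynomial time. Let $np\le\frac12\log n$. Two independent caps overlap in measure at most $p$, with mean $p^2$. By convexity, two given vertices are both isolated in $H$ with probability at most $(1-2p)^{n-2}+p(1-p)^{n-2}=(1+o(1))(1-p)^{2n-2}$. By the second moment method, w.h.p.\ at least $\sqrt n/2$ vertices are isolated. Their colors are independent of $G$, so no list of polynomial size contains $\sigma$ w.h.p.
\end{remark}

\begin{theorem}\label{thm:general}
For every $k\ge3$ there are constants $C,C'$ such that the following holds. Let $H$ be any graph on $n$ vertices with minimum degree $d\ge\exp(C\sqrt{\log n})$ and spectral gap at least $C(\log n/d)^{1/4}$. Let $\epsilon=C'\sqrt{\log n/d_G}$, where $d_G$ is the minimum degree of $G$. Then Algorithm~\ref{alg:split} followed by Algorithm~\ref{alg:improve} is strongly consistent and w.h.p.\ runs in polynomial time. In particular, it finds a proper $k$-coloring of $G$ w.h.p.
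\end{theorem}

\begin{proof}
By Lemma~\ref{lem:typical}, for $C'$ large, $\sigma$ is w.h.p.\ $C'\sqrt{\log n/d}$-typical. In that case $d/2\le d_G\le d$, so $\sigma$ is $\epsilon$-typical and $1/n\le\epsilon\le2C'\sqrt{\log n/d}$. For $C$ large, both~\eqref{eq:A} and the hypothesis of Theorem~\ref{thm:weak}(ii) hold. The list is then w.h.p.\ $o(1)$-accurate, and Proposition~\ref{prop:improve} applies.
\end{proof}

\begin{remark}
Without any assumption on the gap, the assumption on the degree would give no help. Take any host on $n_0$ vertices, and attach to each vertex $v$ its own clique formed by $v$ and $n_0$ new vertices. The minimum degree is now at least $n_0\sim\sqrt n$. By the symmetry of the colors, what remains of each clique after planting is independent of $\sigma(v)$, so it can be sampled without knowing $\sigma$. An algorithm for the enlarged hosts would thus handle all hosts of all degrees.
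\end{remark}

\begin{remark}
Both theorems also hold for a uniformly random coloring with classes of equal size. Indeed, if $k$ divides $n$, the classes of $\sigma$ are equal with probability at least $cn^{-(k-1)/2}$, while Lemma~\ref{lem:typical} fails with probability at most $n^{-k}$.
\end{remark}

\section{Conclusions and future research}\label{sec:conclusion}

A randomly planted coloring leaves a signal at the eigenvalue $-1/(k-1)$, and we have shown that it can be extracted even when the host has eigenvalues at the same place. For anti-geometric hosts this lowers the required degree from $n^{0.29}$ to $C\log n$. Above degree $\exp(C\sqrt{\log n})$, a very weak expansion is all that is needed from the host.

Two ranges of degrees remain open. For anti-geometric hosts of sublogarithmic degree the planted coloring cannot be recovered, but some other proper coloring might be found, as in~\cite{AK}. For general hosts with a constant gap we do not know whether polylogarithmic degree suffices. The bound $\exp(C\sqrt{\log n})$ is forced only by Proposition~\ref{prop:dimension}, whereas strong expanders can be handled at constant degree~\cite{DF}.

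Finally, our running times are polynomials of large degree, and we have not tested the algorithms numerically. It would be useful to replace the convex program with a faster spectral procedure.

\appendix
\section{Auxiliary results}

\subsection{Random colorings are typical}

\begin{lemma}\label{lem:typical}
If $H$ has minimum degree $d\ge C\epsilon^{-2}\log n$, then $\sigma$ is $\epsilon$-typical with probability at least $1-n^{-k}$.
\end{lemma}

\begin{proof}
For fixed $a$ and $v$, the first condition in~\eqref{eq:typical} fails with probability at most $2e^{-2\epsilon^2d/k^2}$, by Hoeffding's inequality.

For the second condition we use the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp}. It states that, if $Y_v$ are independent centered self-adjoint operators in dimension $n$ and $Y_v^2\preceq A_v^2$ for deterministic self-adjoint $A_v$, then
\[
\Pr\Big(\Big\|\sum_vY_v\Big\|_{\rm op}\ge\epsilon\Big)\le2n\exp\Big(-\frac{\epsilon^2}{8\|\sum_vA_v^2\|_{\rm op}}\Big).
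\]
We work in $L^2(\pi_H)$. Let $I_v$ be the multiplication by the indicator of $v$, and let $B_v=QI_vQ$. Then
\[
Q_aQ-Q^2=\sum_v(k\one_a(v)-1)B_v .
\]
The operator $B_v$ is positive semidefinite of rank one, with trace $Q^2(v,v)\le1/d$. Thus $\sum_vB_v^2\preceq Q^2/d\preceq I/d$. With $A_v=kB_v$, the failure probability is at most $2ne^{-\epsilon^2d/(8k^2)}$. A union bound finishes the proof.
\end{proof}

\subsection{Entropy of a reversible walk}

The following is a form of the classical entropy argument for random walks, see~\cite{KV,BDKY}.

\begin{lemma}\label{lem:entropy}
Let $v_0,v_1,\dots$ be a stationary reversible Markov chain on $n$ states, and let $\nu_t$ be the law of $(v_0,v_t)$. Then $\KL(\nu_t\,\|\,\nu_{t+2})\le(\log n)/(t+1)$.
\end{lemma}

\begin{proof}
Let $h_t$ be the conditional entropy of $v_t$ given $v_0$, and let $J_t$ be the mutual information of $v_1$ and $v_{t+1}$ given $v_0$. By the Markov property and stationarity, $J_t=h_{t+1}-h_t$. By data processing, $J_t$ is nonincreasing in $t$. Hence $(t+1)J_t\le h_{t+1}\le\log n$.

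Let $v_1'$ be one step of the chain from $v_0$, conditionally independent of everything else. Then $J_t$ is the divergence of the law of $(v_0,v_1,v_{t+1})$ from that of $(v_0,v_1',v_{t+1})$. Dropping $v_0$ can only decrease it. The pair $(v_1,v_{t+1})$ has law $\nu_t$, and by reversibility $(v_1',v_{t+1})$ has law $\nu_{t+2}$.
\end{proof}

\subsection{Norm of the remainder kernel}

We use decoupling and matrix concentration, a known approach to kernel matrices (see, e.g., \cite{KRM}).

\begin{lemma}\label{lem:kernel}
In the setting of the proof of Proposition~\ref{prop:anti}, let $K$ be the matrix with zero diagonal and entries $T_1(X_u,X_v)/n$ for $u\ne v$. If $np\ge C\theta^{-2}\log n$, then $\|K\|_{\rm op}\le4\theta$ w.h.p.
\end{lemma}

\begin{proof}
We use the following consequence of~\cite[Lemma~1]{Oli}, which does not depend on the dimension. If $Y_1,\dots,Y_n$ are i.i.d.\ vectors of a separable Hilbert space with $|Y_i|^2\le B$ and $\|\E[Y_i\otimes Y_i]\|_{\rm op}\le s$, then
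\begin{equation}\label{eq:oliveira}
\Pr\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i\Big\|_{\rm op}>2s\Big)\le4n^2e^{-cns/B}.
\end{equation}

Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $K'$ be the $n\times n$ matrix with entries $T_1(X_u,X_v')/n$. The functions $t_v=T_1(\cdot,X_v')$ on the sphere are orthogonal projections of $T(\cdot,X'_v)$, so their squared norms are at most $1/p$. Also $\E[t_v\otimes t_v]=T_1^2$ has norm at most $\theta^2$. By~\eqref{eq:oliveira}, with probability at least $1-n^{-3}$, their Gram matrix $\Gamma$ satisfies $\|\Gamma/n\|_{\rm op}\le2\theta^2$.

Condition on such a sample $X'$. Let $Y_u=n^{-1/2}(T_1(X_u,X_v'))_{v\in V}$ if at most $2np$ indices $v$ satisfy $X_u\cdot X_v'\le\rho$, and let $Y_u=0$ otherwise. These vectors are i.i.d., with
\[
|Y_u|^2\le4/p+2R^2,\qquad\E[Y_u\otimes Y_u]\preceq\Gamma/n .
\]
By~\eqref{eq:oliveira}, $\|\frac1n\sum_uY_u\otimes Y_u\|_{\rm op}\le4\theta^2$ with probability at least $1-n^{-3}$. The unconditional probability that some $Y_u$ was truncated is at most $ne^{-np/3}\le n^{-3}$. Without truncation, $\frac1n\sum_uY_u\otimes Y_u=K'^{\mathsf T}K'$. Hence $\|K'\|_{\rm op}\le2\theta$ with probability at least $1-3n^{-3}$.

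Finally, identify $V$ with a subset of $\mathbb F_2^\ell$, where $2^\ell<2n$. Each linear form on $\mathbb F_2^\ell$ defines a cut of $V$, and each pair of distinct vertices is separated by exactly half of these cuts. So $K$ is twice the average, over the cuts, of the matrix that retains only the entries of $K$ across the cut. The norm of such a matrix is the norm of its off-diagonal block, and this block is distributed as a submatrix of $K'$. A union bound over the $2^\ell$ cuts gives the claim.
\end{proof}

\end{document}
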